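\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Pc}{{\mathcal P}}
\newcommand{\Vc}{{\mathcal V}}
\allowdisplaybreaks

\begin{document}
\title{\bf Superexponential Boundary Stabilization and Observation of a Multi-dimensional Heat Equation with Simple Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast an unstable heat equation in a bounded domain $\Omega\subset\R^n$, $n\ge2$, can be brought to rest by one scalar Neumann actuator. For simple eigenvalues, Feng, Lang and Liu obtained exponential decay. Under the same spectral assumption, and with actuator and sensor shapes that are orthogonal to no eigenfunction, we construct a state feedback, an observer and an output feedback that converge faster than every exponential. They are linear, time-invariant and infinite-dimensional. Under a mild separation condition on the eigenvalues, and for suitable shapes, we determine the best decay. For $n=2$, the decay $e^{-\Phi(t)}$ with $\Phi$ convex and superlinear is attainable if and only if $\int_0^\infty\Phi(t)e^{-2\pi t/|\Omega|}dt<\infty$. For $n\ge3$, the decay $\exp(-\kappa t^{n/(n-2)})$ is attainable if and only if $\kappa\le\kappa_n|\Omega|^{-2/(n-2)}$, with an explicit $\kappa_n$. Collocated linear time-invariant output feedback obeys the same law with the volume doubled. In every $C^2$ domain, the separation condition holds almost surely after an arbitrarily small random perturbation of the reaction coefficient.
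\end{abstract}

\section{Introduction}\label{S1}

Spectral truncation has long been the standard way to stabilize a parabolic equation from the boundary \cite{Tr}. Feng, Lang and Liu \cite{FLL} combined it with the dynamics compensation of \cite{FWG} for the heat equation in a general domain. Assuming simple eigenvalues, they proved that a dynamic state feedback with one scalar input gives exponential stability \cite[Theorem 3.1]{FLL}, and they built an exponentially convergent observer from one scalar output \cite[Theorem 5.1]{FLL}. Later work treats multiple eigenvalues with more inputs \cite{MF}, prescribed exponential rates \cite{LMP,BH} and semilinear equations \cite{LZHP}. The decay obtained in these papers is exponential.

Faster convergence is known for null controllable systems. The finite-time stabilization in \cite{X} and the quantitative rapid stabilization in \cite{X,XXZ} rely on an unbounded number of control shapes. The superexponential result of \cite{ACU} for a scalar bilinear control needs a gap condition of one-dimensional type. With finitely many fixed actuators and $n\ge2$, null controllability fails because of M\"untz's theorem; see \cite{AI}. In this paper we determine what can be achieved between exponential decay and extinction in finite time. We know of no earlier answer to this question.

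Let $\Omega\subset\R^n$, $n\ge2$, be a bounded connected open set with $C^2$ boundary $\Gamma$. (A Lipschitz boundary suffices everywhere except in Lemma \ref{trace}.) Let $\Gamma_1\subset\Gamma$ be open and non-empty, $\Gamma_0=\Gamma\setminus\overline{\Gamma_1}$, and $\mu\in L^\infty(\Omega;\R)$. The plant is
\begin{equation}\label{plant}
\left\{\begin{array}{l}
w_t=\Delta w+\mu w\ \text{ in }\Omega,\\[1mm]
w=0\ \text{ on }\Gamma_0,\qquad \partial_\nu w=u\ \text{ on }\Gamma_1,\\[1mm]
y_q(t)=\int_{\Gamma_1}q(x)w(x,t)\,dx .
\end{array}\right.
\end{equation}
One actuator means $u(x,t)=p(x)v(t)$ with a scalar input $v$. The shapes $p,q\in L^2(\Gamma_1)$ and all signals are real. The case of constant $\mu>0$ is that of \cite{FLL}.

Let $V=\{g\in H^1(\Omega):g|_{\Gamma_0}=0\}$, and let $A=\Delta+\mu$ be the self-adjoint operator with form domain $V$. Fix a real orthonormal basis with $A\phi_k=-a_k\phi_k$ and $a_1\le a_2\le\cdots$. Put $\bar a_k=1+|a_k|$. For $b\in V'$ write $b_k=\langle b,\phi_k\rangle$. The squared norms of $V$ and $V'$ are equivalent to $\sum\bar a_kb_k^2$ and $\sum b_k^2/\bar a_k$. We regard $p,q$ as elements of $V'$, so that $p_k=\int_{\Gamma_1}p\phi_k$. With one actuator, \eqref{plant} is the case $b=p$ of
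\begin{equation}\label{modal}
\dot w=Aw+bv,\qquad\text{that is,}\qquad \dot w_k=-a_kw_k+b_kv .
\end{equation}
For $w(0)\in L^2(\Omega)$ and $v\in L^2_{\rm loc}[0,\infty)$, it has a unique solution in $C([0,\infty);L^2(\Omega))\cap L^2_{\rm loc}([0,\infty);V)$.

\begin{assumption}\label{A1}
The eigenvalues are simple, and $p_kq_k\ne0$ for all $k$.
\end{assumption}

\begin{assumption}\label{A2}
Assumption \ref{A1} holds and, as $k\to\infty$,
\begin{equation}\label{sep}
G_k:=\sum_{j\ne k}\log^+\frac1{|a_j-a_k|}=o(k),\qquad \log^+\frac1{|p_k|}+\log^+\frac1{|q_k|}=o(k).
\end{equation}
\end{assumption}

The conditions on $p$ and $q$ can always be met, with $p=q$ supported in any given open part of $\Gamma_1$ (Lemma \ref{trace}). Simplicity is the spectral assumption of \cite{FLL}. Both it and $p_k\neq0$ are necessary for superexponential decay with one actuator, since otherwise some mode does not feel the input. The condition on $G_k$ is verified in Section \ref{S7} for a class of boxes, and in every domain for almost every $\mu$ in a family of small perturbations.

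A \emph{profile} is a convex function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$ and $\Phi(t)/t\to\infty$. For $n=2$ we call every profile \emph{standard}. For $n\ge3$ the standard profiles are $\kappa t^{n/(n-2)}$, $\kappa>0$. Given a volume $\Vc>0$, let $\Pc(\Vc)$ be the set of standard profiles such that
\begin{equation}\label{class}
\int_0^\infty\Phi(t)e^{-2\pi t/\Vc}dt<\infty\quad(n=2),\qquad\quad \kappa\le\kappa_n\Vc^{-2/(n-2)}\quad(n\ge3).
\end{equation}
Here, with $\omega_n$ the volume of the unit ball,
\[
\kappa_n=\frac{n-2}{n}\left(\frac{4(2\pi)^{n-1}\cos^{n/2}(\pi/n)}{n\omega_n}\right)^{2/(n-2)} .
\]
We prove the following.
\begin{itemize}
\item Under Assumption \ref{A1}, one linear time-invariant dynamic state feedback gives the decay $Ce^{-\Phi(t)}$ for some profile $\Phi$. The same holds for an observer and for an output feedback. This strengthens both theorems of \cite{FLL}.
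\item Under Assumption \ref{A2}, the state feedback and the observer attain any given $\Phi\in\Pc(|\Omega|)$, and the output feedback attains any given $\Phi\in\Pc(2|\Omega|)$.
\item Without any spectral assumption, $m$ actuators cannot attain a standard profile outside $\Pc(|\Omega|/m)$ for all initial states, even in open loop. The classes for the observer and, when $q=p$, for the output feedback are optimal among linear time-invariant designs.
\end{itemize}
For instance, under Assumption \ref{A2} one actuator can produce the decay
\[
\exp(-e^{\gamma t})\ \text{ in }\R^2\iff\gamma<\frac{2\pi}{|\Omega|},\qquad\quad
\exp(-\kappa t^3)\ \text{ in }\R^3\iff\kappa\le\frac{2\pi^2}{3|\Omega|^2}.
\]

Several ingredients come from earlier work. Biorthogonal families are the tool of the moment method \cite{FR}. Decoupling by a Sylvester equation is taken from \cite{FWG,FLL}, and our compensator is related to predictor feedback \cite{Ar}. The planar integral test is of the type found by Fuchs \cite{Fu} and Malliavin \cite{Ma} in weighted approximation with separated exponents, and we use Fuchs's product. Related completeness problems with power weights on the line are studied in \cite{NRY}. Our problem needs biorthogonal functions on a half-line that have the critical decay and small norms, for exponents that need not be separated and have infinite density when $n\ge3$.

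Section \ref{S2} constructs these functions. Section \ref{S3} gives the state feedback, and Section \ref{S4} the observer and the output feedback. Section \ref{S5} contains a uniqueness lemma, from which Section \ref{S6} derives optimality. Examples and conclusions are in Sections \ref{S7} and \ref{S8}. The choice of shapes is left to the Appendix.

We write $\rho=n/2$, $x_+=\max(x,0)$ and $\widehat g(z)=\int_0^\infty e^{zt}g(t)dt$. A complex variable is written $z=x+iy=re^{i\theta}$. Positive constants $C,\varepsilon$ may change from line to line. A profile is nondecreasing and superadditive. Its conjugate $\Phi^*(x)=\sup_{t\ge0}(xt-\Phi(t))$ satisfies $\Phi(t)=\sup_x(xt-\Phi^*(x))$. For $m>0$ put $\Phi_m(t)=m\Phi(t/m)$. Then
\begin{equation}\label{scale}
\Phi_m^*=m\Phi^*,\qquad \Phi\in\Pc(\Vc)\iff\Phi_m\in\Pc(m\Vc).
\end{equation}
Finally, $Y^j_\Phi$ is the Banach space of real $f\in W^{j,1}(\R)$ that vanish for $t<0$ and satisfy
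\[
\|f\|_{j,\Phi}=\sum_{i=0}^j\int_0^\infty e^{\Phi(t)+t}|f^{(i)}(t)|\,dt<\infty .
\]

\section{A rapidly decaying biorthogonal family}\label{S2}

A sequence $1\le\alpha_1\le\alpha_2\le\cdots$ is a \emph{Weyl sequence} for the volume $\Vc$ if
\begin{equation}\label{weyl}
\#\{k:\alpha_k\le r\}=Dr^\rho+O(r^{\rho-1/3}),\qquad D=\frac{\omega_n\Vc}{(2\pi)^n}.
\end{equation}
This estimate holds with $\Vc=|\Omega|$ for the Dirichlet and Neumann Laplacians in a bounded Lipschitz domain \cite{NS}. By the min--max principle, the $a_k\ge1$ form a Weyl sequence for $|\Omega|$. For $n=2$ we have $1/(2D)=2\pi/\Vc$. For $n\ge3$, a standard profile has conjugate $\Lambda'x_+^\rho$, where $\kappa=\frac{n-2}n(\rho\Lambda')^{-2/(n-2)}$. Therefore
\begin{equation}\label{Lambda}
\Phi\in\Pc(\Vc)\iff\Lambda'\ge\Lambda:=\frac{\pi D}{\cos^\rho(\pi/n)}\qquad(n\ge3).
\end{equation}
In this section $\Vc=|\Omega|$, except in Lemma \ref{fuchs}.

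\begin{lemma}\label{product}
Let the eigenvalues be simple and $E(z)=\prod_{a_k\ge1}(1-z^n/a_k^n)$. As $r\to\infty$, uniformly for $|\theta|<2\pi/n$,
\begin{equation}\label{Eup}
\log|E(z)|\le\pi Dr^\rho\sin(\rho|\theta|)+O(r^{\rho-1/3}\log r),
\end{equation}
with equality on the rays $|\theta|=\pi/n$. Moreover, $\log|E'(a_k)|\ge-G_k-o(k)$.
\end{lemma}

\begin{proof}
Put $\zeta=z^\rho$, $\zeta_k=a_k^\rho$ and $\delta=1-2/(3n)$. Then $E(z)=\mathcal E(\zeta)=\prod(1-\zeta^2/\zeta_k^2)$, and the counting function of the $\zeta_k$ is $Dt+O(t^\delta)$ for all $t>0$. Since $\int_0^\infty\log|1-\zeta^2/t^2|\,dt=\pi|\operatorname{Im}\zeta|$, integration by parts gives
\begin{equation}\label{Eas}
\Big|\log|\mathcal E(\zeta)|-\pi D|\operatorname{Im}\zeta|\Big|\le C\int_0^\infty\frac{t^{\delta-1}|\zeta|^2}{|t^2-\zeta^2|}\,dt\le C|\zeta|^\delta\log|\zeta|
\end{equation}
for $|\operatorname{Im}\zeta|\ge1$, $|\zeta|\ge2$. On each vertical line $|\mathcal E|$ increases with $|\operatorname{Im}\zeta|$, so the upper bound extends to $|\operatorname{Im}\zeta|\le1$. This proves the first assertion.

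Next, with $\omega$ running over the zeros of $\mathcal E$ other than $\zeta_k$,
\[
\log|\mathcal E(\zeta_k+i)|-\log|\mathcal E'(\zeta_k)|=\frac12\sum_\omega\log\big(1+|\omega-\zeta_k|^{-2}\big).
\]
A unit interval at distance $d$ from $\zeta_k$ contains $O((\zeta_k+d)^\delta)$ zeros. Hence the terms with $|\omega-\zeta_k|\ge1$ contribute $O(\zeta_k^\delta)$. The others contribute at most $G_k+O(\zeta_k^\delta)$, because $|\zeta_j-\zeta_k|\ge|a_j-a_k|$. We conclude by \eqref{Eas}, $\zeta_k\sim k/D$ and $|E'(a_k)|\ge|\mathcal E'(\zeta_k)|$.
\end{proof}

\begin{lemma}\label{fuchs}
Let $n=2$, let $\{\alpha_k\}$ be a Weyl sequence, and set $B(z)=\prod_k\frac{\alpha_k-z}{\alpha_k+z}e^{2z/\alpha_k}$. For $x\ge0$,
\begin{equation}\label{Bas}
\log|B(z)|=2Dx\log(1+|z|)-\Sigma(z)+O(x),\qquad \Sigma(z)=\sum_{\alpha_k\le2|z|}\log\Big|\frac{\alpha_k+z}{\alpha_k-z}\Big|\ge0 .
\end{equation}
\end{lemma}

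\begin{proof}
The function $\log|\frac{1-\zeta}{1+\zeta}|+2\operatorname{Re}\zeta$ vanishes on the imaginary axis, and its derivative in the real direction is $-\operatorname{Re}\frac{2\zeta^2}{1-\zeta^2}$. Its modulus is thus at most $3|\zeta|^2|\operatorname{Re}\zeta|$ for $|\zeta|\le1/2$. So the factors with $\alpha_k>2|z|$ contribute $O(x|z|^2\sum_{\alpha_k>2|z|}\alpha_k^{-3})=O(x)$. For the other factors, use $\sum_{\alpha_k\le2|z|}1/\alpha_k=D\log(1+|z|)+O(1)$.
\end{proof}

Decay in time requires bounds on $\widehat f(z)$ that are uniform in $y$. We obtain them from a subharmonic weight. Put $\sigma=\rho-1/4$.

\begin{lemma}\label{weight}
Let the eigenvalues be simple. There are a subharmonic function $\varphi$ on $\C$ and a holomorphic function $H$ on $\{x>0\}$ such that:
\begin{itemize}
\item[(a)] for every $k$, the function $\varphi(z)-\log|z-a_k|$ is bounded near $a_k$;
\item[(b)] for large $k$, we have $H(a_k)=0$, $|H'(a_k)|\ge e^{\varepsilon k-G_k}$, and $\varphi\ge\log|H|$ on $|z-a_k|\le1$;
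\item[(c)] $\varphi(z)\le L(z)+C\log(2+|z|)$ on $\C$, where
\[
L(z)=x_+\big(2D\log(1+|z|)+C\big)\quad(n=2),\qquad L(z)=\Lambda x_+^\rho-\varepsilon x_+^\sigma\quad(n\ge3).
\]
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The case $n=2$.} Let $H=B$ be formed with the $a_k\ge1$. Near the imaginary axis $\log|B|$ is harmonic. On the axis it vanishes, and
\[
\partial_x\log|B|=\sum_{a_k\ge1}\frac{2y^2}{a_k(a_k^2+y^2)}\ge0 .
\]
Hence the function equal to $\log|B|$ for $x>0$ and to $0$ for $x\le0$ is subharmonic. Add $\sum_{a_k<1}\log|z-a_k|$ to it to get $\varphi$. Then (a) is clear, and (c) follows from Lemma \ref{fuchs}. We also have $B(z)=E(z)\prod_{a_j\ge1}\big(e^{z/a_j}/(1+z/a_j)\big)^2$. At $z=a_k$ all factors of this product are at least $1$, and those with $j\le k$ are at least $(e/2)^2$. Lemma \ref{product} now gives (b).

\emph{The case $n\ge3$.} Put $\theta_0=\pi/n$ and $h=\pi D\tan\theta_0>0$. Fix $\theta_1\in(\theta_0,\pi/(2\sigma))$, and note that $\theta_1<\min(\pi/2,2\pi/n)$. Define
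\[
H(z)=E(z)e^{hz^\rho-z^\sigma},\qquad\psi_1=\log|H|,\qquad\psi_2(z)=\max\big\{0,\ \Lambda x_+^\rho-2(x_+/\cos\theta_0)^\sigma\big\}.
\]
The function $\psi_2$ is convex in $x$, hence subharmonic. The function
\[
d(\theta)=\Lambda\cos^\rho\theta-\pi D\sin\rho\theta-h\cos\rho\theta
\]
satisfies $d(\theta_0)=d'(\theta_0)=0$ and $d''+\rho^2d=\Lambda\rho(\rho-1)\cos^{\rho-2}\theta$. Therefore
\[
d(\theta)=\Lambda(\rho-1)\int_{\theta_0}^\theta\sin(\rho(\theta-s))\cos^{\rho-2}s\,ds>0\qquad\text{for }\theta\in[0,\theta_1]\setminus\{\theta_0\}.
\]
By Lemma \ref{product},
\begin{equation}\label{psi1}
\psi_1(z)\le\Lambda x^\rho-d(|\theta|)r^\rho-r^\sigma\cos\sigma\theta+o(r^\sigma),\qquad|\theta|\le\theta_1,
\end{equation}
with equality for $|\theta|=\theta_0$. For large $r$ it follows that $\psi_1-\psi_2=(2-\cos\sigma\theta_0+o(1))r^\sigma>0$ on $|\theta|=\theta_0$, and that $\psi_1<\psi_2$ on $|\theta|=\theta_1$. Thus
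\[
\varphi_0=\begin{cases}\psi_1,&|\theta|\le\theta_0,\\ \max(\psi_1,\psi_2),&\theta_0\le|\theta|\le\theta_1,\\ \psi_2,&\theta_1\le|\theta|\le\pi\end{cases}
\]
is subharmonic outside a disc. Since $\cos\sigma\theta_1>0$, \eqref{psi1} gives $\varphi_0\le\Lambda x_+^\rho-\varepsilon x_+^\sigma+C$.

It remains to fill in the disc. Take large radii $|a_1|<R'<R<R''$ with no $a_k$ in $[R',R'']$. Then $\varphi_0$ is finite and continuous on $R'\le|z|\le R''$. For large $N$, the function $\varphi_1=\varphi_0+N\log(|z|/R)$ is negative on $|z|=R'$ and positive on $|z|=R''$. The function equal to $0$ inside the annulus, to $\max(0,\varphi_1)$ on it, and to $\varphi_1$ outside it is subharmonic on $\C$. Add $\sum_{a_k<R}\log|z-a_k|$ to get $\varphi$. Properties (a) and (c) hold by construction. Property (b) follows from Lemma \ref{product} and $ha_k^\rho-a_k^\sigma\sim hk/D$.
\end{proof}

The next lemma is Ingham's classical construction \cite{In}.

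\begin{lemma}\label{ingham}
Let $\vartheta\ge0$ be continuous, strictly increasing and unbounded on $[0,\infty)$, with $\int_1^\infty\vartheta(r)r^{-2}dr<\infty$. There is an entire function $M$ with $|M(z)|\le Ce^{x_+-\vartheta(|z|)}$, $M>0$ on $\R$, and $M\ge1$ on $[0,\infty)$.
\end{lemma}

\begin{proof}
For large integers $j$ put $\tau_j=2e/\vartheta^{-1}(j)$. The integral condition gives $\sum_{j\ge j_0}\tau_j\le1$ for some $j_0$. Take $M(z)=\prod_{j\ge j_0}(e^{\tau_jz}-1)/(\tau_jz)$. The $j$th factor has modulus at most $e^{\tau_jx_+}$, and at most $e^{\tau_jx_+-1}$ when $j\le\vartheta(|z|)$.
\end{proof}

\begin{lemma}\label{bio}
Let the eigenvalues be simple and $\Phi\in\Pc(|\Omega|)$. There are $f_k\in Y^3_\Phi$ with
\[
\widehat f_k(a_j)=\delta_{jk},\qquad\|f_k\|_{3,\Phi}\le Ce^{G_k-\varepsilon k},\qquad j,k\ge1 .
\]
\end{lemma}

\begin{proof}
Put $d_k=e^{G_k-\varepsilon k}$, with $\varepsilon$ from Lemma \ref{weight}(b). Let $\chi$ be smooth, supported in $|z|<1$ and equal to $1$ on $|z|\le1/2$. For large $k$ set
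\[
h_k(z)=\chi(z-a_k)\frac{H(z)}{(z-a_k)H'(a_k)} .
\]
For the finitely many other $k$ set $h_k(z)=\chi((z-a_k)/\delta)$ with a small $\delta>0$. Then $h_k(a_j)=\delta_{jk}$, and $\int_\C|\bar\partial h_k|^2e^{-2\varphi}\le Cd_k^2$ by (a) and (b). Since $\varphi$ is subharmonic, H\"ormander's theorem \cite[Theorem 4.4.2]{Ho} provides $u_k$ with
\[
\bar\partial u_k=\bar\partial h_k,\qquad\int_\C|u_k|^2e^{-2\varphi}(1+|z|^2)^{-2}\le\int_\C|\bar\partial h_k|^2e^{-2\varphi}.
\]
The function $U_k=h_k-u_k$ is entire, so $u_k$ is continuous. By (a), $e^{-2\varphi}$ is not integrable near any $a_j$. Hence $u_k(a_j)=0$ and $U_k(a_j)=\delta_{jk}$.

For large $k$, the maximum principle gives $|h_k|\le d_k\max_{|\zeta-a_k|=1}e^{\varphi(\zeta)}$. The supremum of $\varphi$ over the disc of radius $3$ about $z$ obeys a bound of the form (c) with other constants; for $n\ge3$ this uses $\sigma>\rho-1$. The mean value inequality for $U_k$ on unit discs therefore yields
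\begin{equation}\label{Uk}
|U_k(z)|\le Cd_k(1+|z|)^Ce^{L(z)},\qquad z\in\C,\ k\ge1,
\end{equation}
with $L$ of the same form as in (c).

Put $\Theta(t)=\Phi(t)+2t$. We choose $\vartheta$ as in Lemma \ref{ingham} so that
\begin{equation}\label{theta}
L(z)+x_+-\vartheta(|z|)\le\Theta^*(x)-\sqrt{|z|}+C .
\end{equation}
For $n\ge3$ take $\vartheta(r)=\sqrt r$. Indeed, \eqref{Lambda} and $\sigma>\max(1,\rho-1)$ give $\Theta^*(x)\ge\Lambda(x-2)_+^\rho\ge L(z)+x_+-C$. For $n=2$ write $L(z)+x_+=x_+\tau(|z|)$, where $\tau(r)=2D\log(1+r)+C$, and take $\vartheta(r)=\Theta(\tau(r))+\sqrt r$. Then \eqref{theta} follows from the definition of $\Theta^*$. The substitution $t=\tau(r)$ shows that $\int_1^\infty\vartheta r^{-2}dr<\infty$ is equivalent to \eqref{class}.

Let $F_k=U_kM/M(a_k)$. Then $F_k(a_j)=\delta_{jk}$ and, by \eqref{Uk} and \eqref{theta},
\[
|F_k(z)|\le Cd_k(1+|z|)^{-5}e^{\Theta^*(x)}.
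\]
Define $f_k(t)=\frac1{2\pi}\int_\R F_k(x+iy)e^{-(x+iy)t}dy$. By Cauchy's theorem this does not depend on $x\in\R$. It is of class $C^3$, and $|f_k^{(i)}(t)|\le Cd_ke^{\Theta^*(x)-xt}$ for $i\le3$. Since $\Theta^*=0$ on $(-\infty,0]$, letting $x\to-\infty$ shows that $f_k(t)=0$ for $t<0$. Minimizing in $x$ gives $|f_k^{(i)}(t)|\le Cd_ke^{-\Phi(t)-2t}$ for $t\ge0$. Fourier inversion gives $\widehat f_k=F_k$. The real parts of the $f_k$ have the required properties.
\end{proof}

Under Assumption \ref{A1}, call a profile $\Phi$ \emph{feasible} if there are $f_k\in Y^3_\Phi$ with
\begin{equation}\label{feas}
\widehat f_k(a_j)=\delta_{jk},\qquad\sum_k\beta_k\|f_k\|_{3,\Phi}<\infty,\qquad\beta_k=k^3\bar a_k\Big(\frac1{|p_k|}+\frac1{|q_k|}\Big).
\end{equation}

\begin{lemma}\label{feasible}
Under Assumption \ref{A1} there is a feasible profile. Under Assumption \ref{A2} every $\Phi\in\Pc(|\Omega|)$ is feasible.
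\end{lemma}

\begin{proof}
The second assertion follows from Lemma \ref{bio} and \eqref{sep}. For the first, take any family from Lemma \ref{bio} and replace $f_k(t)$ by $e^{-a_kT_k}f_k(t-T_k)$, with $T_k\ge0$. This preserves biorthogonality and multiplies
\[
\beta_k\sum_{i\le3}\int_0^\infty e^{(a_k-1)t}|f_k^{(i)}(t)|\,dt
\]
by $e^{-T_k}$. Choose $T_k$ so that this quantity is at most $2^{-k}$. As $a_k\to\infty$, the sum $I(x)=\sum_k\beta_k\sum_{i\le3}\int_0^\infty e^{xt}|f_k^{(i)}|\,dt$ is finite for every $x$. Let
\[
\Phi(t)=\log\Big(C_0\sum_{j\ge0}\frac{e^{jt}}{j!\,(1+I(j+1))}\Big),
\]
with $C_0$ chosen so that $\Phi(0)=0$. This is a profile, and the series in \eqref{feas} is at most $eC_0$.
\end{proof}

\section{State feedback}\label{S3}

We replace the first-order actuator dynamics of \cite{FLL} by a transport equation on a half-line. A scalar plant shows the mechanism.

\begin{example}
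Consider $\dot w=-aw+v$ in $\R$. Choose $e\in C_c^\infty(0,1)$ with $\widehat e(a)=-1$, put $f=e'+ae$, and close the loop by
\[
\xi_t(s,t)=\xi_s(s,t)+f(s)w(t)-e(s)v(t),\quad s>0,\qquad v(t)=\xi(0,t).
\]
Then $\eta=\xi+ew$ solves $\eta_t=\eta_s$. If $\xi(\cdot,0)=0$, this gives $v(t)=w(0)e(t)$. Hence $\widehat v(a)=-w(0)$, and $w(t)=0$ for $t\ge1$. So the feedback reproduces the open-loop control of the moment method.
\end{example}

To do this for all modes at once, we need the following estimate.

\begin{lemma}\label{ode}
Let $\Phi$ be a profile and $a\in\R$. Let $g$ be locally absolutely continuous on $[0,\infty)$, with $J=\int_0^\infty e^\Phi(|g|+|g'|)\,dt<\infty$. If $h'+ah=g$ and $h(0)=-\widehat g(a)$, then
\[
|h(t)|\le e^{-\Phi(t)}\Big(|h(0)|+\frac{4J}{1+|a|}\Big),\qquad t\ge0 .
\]
\end{lemma}

\begin{proof}
We have $e^{\Phi(s)}|g(s)|\le\int_s^\infty e^\Phi|g'|\le J$, and
\[
h(t)=e^{-at}h(0)+\int_0^te^{a(s-t)}g(s)\,ds=-\int_t^\infty e^{a(s-t)}g(s)\,ds .
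\]
Let $\Phi'(t)$ be the right derivative. Use the first formula and $I=[0,t]$ if $a\ge\Phi'(t)$. Otherwise use the second formula and $I=[t,\infty)$. By convexity, $a(s-t)\le\Phi(s)-\Phi(t)$ on $I$. In the first case this includes $e^{-at}\le e^{-\Phi(t)}$. The integral over $I$ has modulus at most $Je^{-\Phi(t)}$. After an integration by parts, $|a|$ times this modulus is at most $3Je^{-\Phi(t)}$.
\end{proof}

For a profile $\Phi$, let $X_\Phi$ be the Hilbert space of real $\xi\in H^1(0,\infty)$ with
\[
\|\xi\|_{X_\Phi}^2=\int_0^\infty(1+s)^2e^{2\Phi(s)}\big(\xi(s)^2+\xi'(s)^2\big)ds<\infty .
\]
We have $\int_0^\infty e^\Phi(|\xi|+|\xi'|)\le\sqrt2\|\xi\|_{X_\Phi}$, and the functionals $\xi(0)$ and $\widehat\xi(a_k)$ are bounded. The left shifts $T(t)\xi=\xi(t+\cdot)$ form a $C_0$-semigroup with generator $\partial_s$. By superadditivity, $\|T(t)\|\le e^{-\Phi(t)}$. The state space of our compensator is the closed subspace
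\[
Z_\Phi=\{\xi\in X_\Phi:\ \widehat\xi(a_k)=0\text{ for all }k\}.
\]
All three designs are instances of the loop
\begin{equation}\label{loop}
\left\{\begin{array}{l}
\dot w=Aw+bv,\qquad v(t)=\xi(0,t),\\[1mm]
\xi_t(s,t)=\xi_s(s,t)+f(s)\langle c,w(t)\rangle-\ell(s)\xi(0,t),\qquad s>0 .
\end{array}\right.
\end{equation}
Here $w$ is a solution in the sense of \eqref{modal}, and $\xi$ is a mild solution in $C([0,\infty);X_\Phi)$.

\begin{lemma}\label{main}
Let the eigenvalues be simple and let $\Phi$ be a profile. Suppose that $b,c\in V'$ and $f\in Y^2_\Phi$ satisfy
\begin{equation}\label{interp}
\widehat f(a_k)=0,\qquad b_kc_k(\widehat f\,)'(a_k)=1,\qquad k\ge1 .
\end{equation}
Set
\begin{equation}\label{ell}
e_k(s)=\int_0^se^{-a_k(s-\tau)}f(\tau)\,d\tau,\qquad\ell=\sum_kb_kc_ke_k .
\end{equation}
Then $f\in Z_\Phi$, $\ell\in X_\Phi$, and $\xi\mapsto\xi'-\ell\xi(0)$ generates a $C_0$-semigroup on $Z_\Phi$. For each initial state $(w_0,\xi_0)\in L^2(\Omega)\times Z_\Phi$, system \eqref{loop} has a unique solution. It stays in $L^2(\Omega)\times Z_\Phi$ and satisfies
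\begin{equation}\label{decay}
\|w(t)\|_{L^2(\Omega)}+\|\xi(\cdot,t)\|_{X_\Phi}+|v(t)|\le Ce^{-\Phi(t)}\big(\|w_0\|_{L^2(\Omega)}+\|\xi_0\|_{X_\Phi}\big),\qquad t\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Since $|f|+|f'|\le Ce^{-\Phi(s)-s}$, we have $f\in Z_\Phi$. The functions $e_k$ and $e_k'$ solve $h'+a_kh=g$, $h(0)=0$, with $g=f$ and $g=f'$ respectively. In both cases $\widehat g(a_k)=0$. Lemma \ref{ode}, applied with the profile $\Phi(s)+s$, gives $\|e_k\|_{X_\Phi}\le C/\bar a_k$. By the Cauchy--Schwarz inequality,
\[
Sg=\sum_kc_kg_ke_k
\]
defines a bounded operator from $V'$ to $X_\Phi$, and $\ell=Sb$. From $\widehat e_k(z)=\widehat f(z)/(a_k-z)$ and \eqref{interp} we get
\begin{equation}\label{S}
(Sg)(0)=0,\qquad\widehat{Sg}(a_k)=-g_k/b_k,\qquad\widehat\ell(a_k)=-1 .
\end{equation}

The operator $\mathcal G\xi=\xi'-\ell\xi(0)$ is a bounded perturbation of $\partial_s$, so it generates a $C_0$-semigroup on $X_\Phi$. By \eqref{S}, $\widehat{\mathcal G\xi}(a_k)=-a_k\widehat\xi(a_k)$. Hence this semigroup leaves $Z_\Phi$ invariant. As $f\in Z_\Phi$, the compensator stays in $Z_\Phi$ for every input.

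We now decouple the loop. Let $w$ solve \eqref{modal} with a continuous input $v$. Since $e_k'=f-a_ke_k\in X_\Phi$,
\[
\frac d{dt}(w_ke_k)=\partial_s(w_ke_k)-fw_k+b_ke_kv .
\]
Write this in integral form, multiply by $c_k$ and sum. The series $\sum c_kw_k$ converges to $\langle c,w\rangle$ in $L^2_{\rm loc}$, because $w\in L^2_{\rm loc}([0,\infty);V)$. We obtain
\[
Sw(t)=T(t)Sw_0-\int_0^tT(t-\tau)\big[f\langle c,w(\tau)\rangle-\ell v(\tau)\big]d\tau .
\]
Thus, given the first line of \eqref{loop}, the second line is equivalent to
\begin{equation}\label{eta}
\xi(\cdot,t)+Sw(t)=T(t)\eta_0,\qquad\eta_0=\xi_0+Sw_0 .
\end{equation}
Evaluating at $s=0$ gives $v(t)=\eta_0(t)$, which proves uniqueness. Conversely, taking $v=\eta_0$, solving \eqref{modal} and defining $\xi$ by \eqref{eta} produces a solution.

By \eqref{S} and $\xi_0\in Z_\Phi$, we have $w_k(0)=-b_k\widehat v(a_k)$. Lemma \ref{ode} gives
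\[
|w_k(t)|\le e^{-\Phi(t)}\big(|w_k(0)|+C|b_k|\,\bar a_k^{-1}\|\eta_0\|_{X_\Phi}\big).
\]
Taking $\ell^2$ norms proves the bound on $w$. The bounds on $\xi$ and $v$ follow from \eqref{eta}.
\end{proof}

The restriction to $Z_\Phi$ is part of the design. On the larger space $X_\Phi$, the compensator would have the additional modes $e^{-a_kt}$, which no input can excite. The natural initial state is $\xi_0=0$, and the control law is then the Volterra equation $v=f*\langle c,w\rangle-\ell*v$.

With $b=p$ and a gain $c=K\in L^2(\Omega)$, the loop \eqref{loop} reads
\begin{equation}\label{closed}
\left\{\begin{array}{l}
w_t=\Delta w+\mu w\ \text{ in }\Omega,\\[1mm]
w=0\ \text{ on }\Gamma_0,\qquad\partial_\nu w=p(x)\xi(0,t)\ \text{ on }\Gamma_1,\\[1mm]
\xi_t=\xi_s+f(s)\int_\Omega K(x)w(x,t)\,dx-\ell(s)\xi(0,t),\qquad s>0 .
\end{array}\right.
\end{equation}

\begin{theorem}\label{Tstate}
Under Assumption \ref{A1}, there are a profile $\Phi$ and gains $K\in L^2(\Omega)$, $f\in Z_\Phi$, $\ell\in X_\Phi$ such that \eqref{closed} defines a $C_0$-semigroup on $L^2(\Omega)\times Z_\Phi$ satisfying \eqref{decay}. In particular, this one closed loop decays faster than every exponential. Under Assumption \ref{A2}, $\Phi$ can be any prescribed element of $\Pc(|\Omega|)$.
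\end{theorem}

\begin{proof}
By Lemma \ref{feasible}, it suffices to treat a feasible $\Phi$. Take $f_k$ as in \eqref{feas} and put
\begin{equation}\label{gk}
g_k=-f_k'-a_kf_k,\qquad\text{so that}\qquad\widehat g_k(z)=(z-a_k)\widehat f_k(z),\quad\|g_k\|_{2,\Phi}\le\bar a_k\|f_k\|_{3,\Phi}.
\end{equation}
Then $\widehat g_k(a_j)=0$ for all $j$, and $(\widehat g_k)'(a_k)=1$. Apply Lemma \ref{choice} in $Y^2_\Phi$ to the summable sequence $k^3g_k/|p_k|$ and the functionals $g\mapsto(\widehat g\,)'(a_k)$. It gives $f\in Y^2_\Phi$ with $\widehat f(a_k)=0$ and $|p_k(\widehat f\,)'(a_k)|\ge k/2$ for all $k$. Therefore
\[
K=\sum_k\frac{\phi_k}{p_k(\widehat f\,)'(a_k)}\in L^2(\Omega),
\]
and Lemma \ref{main} applies with $b=p$ and $c=K$.
\end{proof}

\section{Observer design and output feedback}\label{S4}

Condition \eqref{interp} is symmetric in $b$ and $c$. This suggests the following observer for \eqref{plant}:
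\begin{equation}\label{obs}
\left\{\begin{array}{l}
w^o_t=\Delta w^o+\mu w^o+K(x)\xi(0,t)\ \text{ in }\Omega,\\[1mm]
w^o=0\ \text{ on }\Gamma_0,\qquad\partial_\nu w^o=u\ \text{ on }\Gamma_1,\\[1mm]
\xi_t=\xi_s+f(s)\big[\int_{\Gamma_1}qw^o\,dx-y_q(t)\big]-\ell(s)\xi(0,t),\qquad s>0 .
\end{array}\right.
\end{equation}

\begin{theorem}\label{Tobs}
Under Assumption \ref{A1}, there are a profile $\Phi$ and gains $K\in L^2(\Omega)$, $f\in Z_\Phi$, $\ell\in X_\Phi$ with the following property. For all $u\in L^2_{\rm loc}([0,\infty);L^2(\Gamma_1))$, $w_0,w^o_0\in L^2(\Omega)$ and $\xi_0\in Z_\Phi$, the observer \eqref{obs} has a unique solution, and
\[
\|w^o(t)-w(t)\|_{L^2(\Omega)}+\|\xi(\cdot,t)\|_{X_\Phi}\le Ce^{-\Phi(t)}\big(\|w^o_0-w_0\|_{L^2(\Omega)}+\|\xi_0\|_{X_\Phi}\big).
\]
Under Assumption \ref{A2}, $\Phi$ can be any prescribed element of $\Pc(|\Omega|)$.
\end{theorem}

\begin{proof}
Construct $f$ and $K$ as in Theorem \ref{Tstate}, with $q$ in place of $p$. Define $\ell$ by \eqref{ell} with $b=K$ and $c=q$. The pair $(w^o,\xi)$ solves \eqref{obs} if and only if $(w^o-w,\xi)$ solves \eqref{loop} with these $b$ and $c$. Apply Lemma \ref{main}.
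\end{proof}

For output feedback, the measurement can drive the compensator directly:
\begin{equation}\label{out}
u(x,t)=p(x)\xi(0,t),\qquad\xi_t=\xi_s+f(s)y_q(t)-\ell(s)\xi(0,t),\quad s>0 .
\end{equation}

\begin{theorem}\label{Tout}
Under Assumption \ref{A1}, there are a profile $\Phi$ and gains $f\in Z_\Phi$, $\ell\in X_\Phi$ such that \eqref{plant}, \eqref{out} defines a $C_0$-semigroup on $L^2(\Omega)\times Z_\Phi$ satisfying \eqref{decay}. Under Assumption \ref{A2}, $\Phi$ can be any prescribed element of $\Pc(2|\Omega|)$.
\end{theorem}

\begin{proof}
By Lemma \ref{feasible} and \eqref{scale}, it suffices to treat $\Phi(t)=2\Psi(t/2)$ with $\Psi$ feasible. Take $f_k$ and $g_k$ from \eqref{feas} and \eqref{gk} for $\Psi$. Convexity gives $\Phi(s+t)\le\Psi(s)+\Psi(t)$. Hence $\|g_k*f_k\|_{2,\Phi}\le\bar a_k\|f_k\|_{3,\Psi}^2$, and
\[
f=\sum_k\frac{g_k*f_k}{p_kq_k}
\]
converges in $Y^2_\Phi$ by \eqref{feas}. Its transform is $\sum_k(z-a_k)\widehat f_k(z)^2/(p_kq_k)$. So \eqref{interp} holds with $b=p$ and $c=q$, and Lemma \ref{main} applies.
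\end{proof}

\section{Preliminaries on optimality}\label{S5}

If $g(t)=O(e^{-\Phi(t)})$ for a profile $\Phi$, then $\widehat g$ is entire and $|\widehat g(z)|\le Ce^{\Phi^*(x+1)}$. We show that such a function cannot have too many real zeros. The arguments are of the classical Carlson and Fuchs--Malliavin type. We give them in full because our sequences may have clusters and repetitions.

\begin{lemma}\label{unique}
Let $\Phi$ be a standard profile. Let $F\not\equiv0$ be entire and satisfy, for some integer $N\ge0$,
\begin{equation}\label{growth}
|F(z)|\le C(1+|z|)^Ne^{\Phi^*(x+1)},\qquad x\ge0 .
\end{equation}
If $F$ vanishes, with multiplicities, on a Weyl sequence $\{\alpha_k\}$ for the volume $\Vc$, then $\Phi\in\Pc(\Vc)$.
\end{lemma}

\begin{proof}
\emph{The case $n\ge3$.} Write $\Phi^*(x)=\Lambda'x_+^\rho$, $G(\zeta)=F(\zeta^{1/\rho})$ and $\zeta_k=\alpha_k^\rho$. Carleman's formula \cite[\S3.7]{Ti}, applied in $\{\operatorname{Re}\zeta\ge0,\ |\zeta|\ge1/2\}$, gives
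\begin{align*}
\sum_{\zeta_k<R}\Big(\frac1{\zeta_k}-\frac{\zeta_k}{R^2}\Big)\le{}&\frac1{\pi R}\int_{-\pi/2}^{\pi/2}\log|G(Re^{i\theta})|\cos\theta\,d\theta\\
&+\frac1{2\pi}\int_1^R\Big(\frac1{s^2}-\frac1{R^2}\Big)\log|G(is)G(-is)|\,ds+O(1).
\end{align*}
The left side is $D\log R+O(1)$. By \eqref{growth}, the first term on the right is bounded above, and $\log|G(\pm is)|\le(\Lambda'\cos^\rho(\pi/n)+o(1))s$. Letting $R\to\infty$ gives $\pi D\le\Lambda'\cos^\rho(\pi/n)$. This is \eqref{Lambda}.

\emph{The case $n=2$.} Let $B$ and $\Sigma$ be as in Lemma \ref{fuchs}. We first find where $\Sigma(z)\le Cx$. If $|y|\ge x>0$, each of the $O(|z|)$ terms of $\Sigma$ equals $\frac12\log(1+4\alpha_kx/|\alpha_k-z|^2)\le8x/|z|$. So the bound holds there. If $s\ge1$, $x\in[s,s+1]$ and $|y|\le x$, then
\[
\Sigma(z)\le\sum_{\alpha_k\le6s}\log\frac{10s}{|\alpha_k-x|}.
\]
The mean of the right side over $x\in[s,s+1]$ is $\sum_{\alpha_k\le6s}\lambda(\alpha_k)$, where $\lambda(t)=\int_s^{s+1}\log\frac{10s}{|t-x|}dx$. On $[0,6s]$ the function $\lambda$ is positive and unimodal, with maximum $O(\log2s)$ and integral $O(s)$. By \eqref{weyl} and integration by parts, the mean is $O(s)+O(s^{2/3}\log2s)=O(s)$. Hence, for each integer $j\ge0$, there is
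\[
x_j\in\Big[\frac j{2D}+1,\ \frac j{2D}+2\Big]
\]
such that $\Sigma(z)\le Cx$ on the whole line $x=x_j$, with $C$ independent of $j$.

The function $G(z)=F(z)/(B(z)(1+z)^{N+2})$ is holomorphic for $x>0$. On the lines $x=x_j$ and in the region $|y|\ge x>0$, \eqref{Bas} gives
\[
|G(z)|\le Ce^{\Phi^*(x+1)+Cx}(1+|z|)^{-2Dx-2}.
\]
Define $h(s)=\int_{\operatorname{Re}z=x_j}G(z)s^{2Dz}dz$ for $s>0$. It does not depend on $j$, by Cauchy's theorem, and $h\not\equiv0$, by Fourier uniqueness. Differentiate $j$ times on the line $x=x_j$, where $|2Dz-l|\le2D|z|$ for $0\le l\le j$. This gives
\[
|h^{(j)}(s)|\le C^{j+1}M_j\,s^{2Dx_j-j},\qquad M_j=\exp\Phi^*\Big(\frac j{2D}+3\Big).
\]
The exponent $2Dx_j-j$ lies in $[2D,4D]$. So $h$ extends smoothly to $s=0$ with all derivatives zero. On a compact interval $[0,s_0]$ where $h\not\equiv0$, it satisfies $|h^{(j)}|\le C^{j+1}M_j$. By the Denjoy--Carleman theorem in Ostrowski's form \cite[Chapter IV]{Ko}, such a function exists only if
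\[
\int_1^\infty\log\Big(\sup_j\frac{r^j}{M_j}\Big)\frac{dr}{r^2}<\infty .
\]
Put $t=2D\log r$. For large $t$ let $x=\Phi'(t)$, and let $j$ be the largest integer with $j/(2D)+3\le x$. Then
\[
\log(r^j/M_j)\ge xt-\Phi^*(x)-Ct=\Phi(t)-Ct .
\]
Hence $\int_0^\infty\Phi(t)e^{-t/(2D)}dt<\infty$, which is \eqref{class}.
\end{proof}

\section{Optimality of the decay}\label{S6}

The first result needs no assumption on the spectrum, on the shapes, or on the size of the controls.

\begin{theorem}\label{Tlimit}
Let $p^1,\dots,p^m\in L^2(\Gamma_1)$ and let $\Phi$ be a standard profile. Suppose that for every $j$ there are $v_1,\dots,v_m\in L^2_{\rm loc}[0,\infty)$ such that the solution $w^j$ of \eqref{plant} with $u=\sum_ip^iv_i$ and $w^j(0)=\phi_j$ satisfies $\|w^j(t)\|_{L^2(\Omega)}=O(e^{-\Phi(t)})$. Then $\Phi\in\Pc(|\Omega|/m)$.

Consequently, under Assumption \ref{A2}, the actuator $p$ can produce a standard decay $O(e^{-\Phi(t)})$ for all initial states if and only if $\Phi\in\Pc(|\Omega|)$.
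\end{theorem}

\begin{proof}
Consider the infinite matrix of entire functions
\[
R_{kj}(z)=(a_k-z)\widehat{w^j_k}(z)-\delta_{kj}.
\]
Let $(\lambda_k)$ be finitely supported, with $\sum_k\lambda_kp^i_k=0$ for $i=1,\dots,m$. Then $\sum_k\lambda_k(\dot w^j_k+a_kw^j_k)=0$, and taking transforms gives $\sum_k\lambda_kR_{kj}(z)=0$ for all $j$ and $z$. So every finite submatrix of $R(z)$ has rank at most $m$. Let $m_0\le m$ be the largest rank that occurs, over all submatrices and all $z$. We have $m_0\ge1$, since $R_{jj}(a_j)=-1$. Choose index sets $I,J$ of size $m_0$ with $F=\det R_{IJ}\not\equiv0$.

Let $a$ be one of the $a_k$, and suppose that $P=\{k:a_k=a\}$ is disjoint from $I\cup J$. This excludes only finitely many $a$. For $k\in P$ we have $R_{kj}(a)=-\delta_{kj}$. The submatrix of $R(a)$ with rows $I\cup P$ and columns $J\cup P$ is therefore block triangular, of rank $\operatorname{rank}R_{IJ}(a)+|P|$. This is at most $m_0$. Hence $R_{IJ}(a)$ has corank at least $|P|$, and $F$ vanishes at $a$ to order at least $|P|$.

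So $F$ vanishes on a Weyl sequence for $|\Omega|$. Also $|F(z)|\le C(1+|z|)^me^{m\Phi^*(x+1)}$. Lemma \ref{unique} gives $\Phi_m\in\Pc(|\Omega|)$, and \eqref{scale} proves the first assertion. The second follows from the case $m=1$ and Theorem \ref{Tstate}.
\end{proof}

By a \emph{causal kernel} we mean a real measure $\mathsf k$ on $[0,\infty)$ with $\int e^{xt}d|\mathsf k|(t)<\infty$ for some $x\in\R$. Any system given by a $C_0$-semigroup, bounded scalar input and output operators and a direct term acts, when started at rest, by convolution with such a kernel. This covers the designs of Section \ref{S4}.

\begin{theorem}\label{Tlti}
Let Assumption \ref{A1} hold. Let $\Phi$ be a standard profile and $\mathsf k$ a causal kernel.
\begin{itemize}
\item[(i)] Suppose that for $u=0$ and each initial state $\phi_j$, the error $w_1-\mathsf k*y_q$ in estimating the first mode is $O(e^{-\Phi(t)})$. Then $\Phi\in\Pc(|\Omega|)$.
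\item[(ii)] Let $q=p$. Suppose that for each initial state $\phi_j$, system \eqref{plant} with $u=pv$ and $v=\mathsf k*y_p$ has a solution with $\|w(t)\|_{L^2(\Omega)}+|v(t)|=O(e^{-\Phi(t)})$. Then $\Phi\in\Pc(2|\Omega|)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $h_j$ be the error for the initial state $\phi_j$. For sufficiently negative $x$,
\[
(a_j-z)\widehat h_j(z)=\delta_{1j}-q_j\widehat{\mathsf k}(z).
\]
The case $j=1$ shows that $\widehat{\mathsf k}$ extends to an entire function satisfying \eqref{growth}, with $\widehat{\mathsf k}(a_1)\ne0$. The other cases give $\widehat{\mathsf k}(a_j)=0$ for $j\ge2$. Apply Lemma \ref{unique}.

(ii) Let $v_j$ be the control for the initial state $\phi_j$. By \eqref{modal}, $(a_k-z)\widehat w_k=\delta_{jk}+p_k\widehat v_j$. In particular $\widehat v_j(a_j)=-1/p_j$. Put $g(z)=\sum_kp_k^2/(a_k-z)$. For sufficiently negative $x$ we have $\widehat y_p=p_j/(a_j-z)+g\widehat v_j$, and hence
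\[
(1-g\widehat{\mathsf k})\,\frac{(a_j-z)\widehat v_j}{p_j}=\widehat{\mathsf k}.
\]
Since $g\widehat{\mathsf k}\to0$ as $x\to-\infty$, the entire function $Q(z)=(a_j-z)\widehat v_j(z)/p_j$ does not depend on $j$. It is real on $\R$, it satisfies \eqref{growth}, and
\[
Q(a_j)=0,\qquad Q'(a_j)=1/p_j^2>0\qquad\text{for all }j .
\]
Thus $Q$ has a further zero in each interval $(a_j,a_{j+1})$. After discarding finitely many terms, these zeros and the $a_j$ together form a Weyl sequence for $2|\Omega|$. Apply Lemma \ref{unique}.
\end{proof}

\section{Examples}\label{S7}

By \eqref{weyl}, only $O(k^{1-2/(3n)})$ indices $j$ satisfy $|a_j-a_k|<1$. Hence $G_k=o(k)$ whenever
\begin{equation}\label{gap}
a_{k+1}-a_k\ge\varepsilon k^{-N}\qquad\text{for some }\varepsilon,N>0\text{ and all }k .
\end{equation}

\begin{example}
Let $\mu$ be constant, $\Omega=\prod_{i=1}^n(0,L_i)$, and let $\Gamma_1$ be the face $x_n=L_n$. The numbers $a_k+\mu$ are
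\[
\pi^2\Big(\sum_{i<n}\frac{j_i^2}{L_i^2}+\frac{(j_n-1/2)^2}{L_n^2}\Big),\qquad j_1,\dots,j_n\ge1 .
\]
Suppose that the $L_i^{-2}$ are algebraic and linearly independent over $\mathbb Q$. Then $4(a_{k+1}-a_k)/\pi^2$ is a non-zero combination of them with integer coefficients of size $O(k)$. Liouville's inequality gives \eqref{gap}. All traces $\phi_k|_{\Gamma_1}$ have the same norm, so Lemma \ref{choice}, applied to $k^{-2}\phi_k|_{\Gamma_1}$, gives $p=q$ with $|p_k|\ge\varepsilon k^{-4}$. Thus Assumption \ref{A2} holds.
\end{example}

For a general domain we perturb the reaction coefficient. Generic simplicity is classical \cite{Uh}, and level spacing estimates for other random models appear in \cite{DE}. Here a concavity argument suffices. Let $\overline\Omega$ lie in an open cube. Let $\chi_1,\chi_2,\dots$ be the real trigonometric system of that cube, ordered by frequency, with $\|\chi_j\|_\infty=1$.

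\begin{theorem}\label{Trandom}
Let $\mu_0\in L^\infty(\Omega;\R)$, $\delta>0$ and $s>1$. Put $\mu=\mu_0+\delta\sum_jj^{-s}t_j\chi_j$, where the $t_j$ are independent and uniform on $[-1,1]$. Then \eqref{gap} holds almost surely. Hence, almost surely, Assumption \ref{A2} holds for some $p=q$ supported in any given non-empty open part of $\Gamma_1$.
\end{theorem}

\begin{proof}
The constants below depend on neither $k$ nor the $t_j$. Extend $U=(\phi_k+i\phi_{k+1})^2$ by zero to the cube, and then periodically. Its $L^1$ norm on the cube is $2$. Its total variation is at most $C\|U\|_{W^{1,1}(\Omega)}\le Ck$. Fix a Schwartz kernel with integral one and compactly supported Fourier transform, and convolve $U$ with it at scale $1/(C_1k)$. For large $C_1$ this changes $U$ by at most $1$ in $L^1$. The result is a trigonometric polynomial of degree $O(k)$ with $L^1$ norm at least $1$, whose coefficients are bounded multiples of those of $U$. So for some $j\le Ck^n$,
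\begin{equation}\label{split}
\Big|\int_\Omega\chi_jU\Big|\ge\eta:=k^{-n}/C .
\end{equation}
The left side is the difference of the two eigenvalues of the quadratic form $\int_\Omega\chi_j\psi^2$ on $\operatorname{span}\{\phi_k,\phi_{k+1}\}$. Let $\psi_+$ and $\psi_-$ be unit eigenvectors for the larger and the smaller one.

The sum $S_k(\mu)=a_1+\dots+a_k$ is the minimum of $\sum_{i\le k}\int_\Omega(|\nabla\psi_i|^2-\mu\psi_i^2)$ over $L^2$-orthonormal families in $V$. It is therefore concave and $k$-Lipschitz on $L^\infty(\Omega)$. Fix $d>0$, put $h=4d/\eta$, and let
\[
\Delta_j=2S_k(\mu)-S_k(\mu+h\chi_j)-S_k(\mu-h\chi_j)\ge0 .
\]
Suppose that $a_{k+1}-a_k\le d$, and take $j$ as in \eqref{split}. Testing $S_k(\mu\pm h\chi_j)$ with $\phi_1,\dots,\phi_{k-1},\psi_\pm$ gives $\Delta_j\ge h\eta-2d=2d$.

A concave $k$-Lipschitz function $S$ on $\R$ satisfies
\[
\int_\R\big(2S(\tau)-S(\tau+h)-S(\tau-h)\big)d\tau=h^2|S''|(\R)\le2kh^2 .
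\]
Integrating first in $t_j$, we find $\mathbb E\Delta_j\le kh^2j^s/\delta$. Markov's inequality yields
\[
\mathbb P(a_{k+1}-a_k\le d)\le\sum_{j\le Ck^n}\frac{\mathbb E\Delta_j}{2d}\le Ck^{1+n(s+3)}d .
\]
Letting $d\to0$ proves almost sure simplicity. Taking $d=k^{-3-n(s+3)}$ and using the Borel--Cantelli lemma proves \eqref{gap}. Lemma \ref{trace} supplies the shapes.
\end{proof}

\section{Conclusions}\label{S8}

For a simple spectrum, one suitably shaped boundary actuator and one boundary sensor allow superexponential stabilization and observation by linear time-invariant designs. Under Assumption \ref{A2}, the attainable standard profiles depend only on the dimension and the volume of the domain. State feedback is then as fast as open-loop control, while collocated linear time-invariant output feedback behaves as if the volume were doubled.

Our compensators are infinite-dimensional, and we have not studied their discretization. We have not verified the separation condition for a given smooth domain with constant $\mu$. For $m\ge2$ actuators, we do not know whether the bound in Theorem \ref{Tlimit} is attained.

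\section{Appendix}

\begin{lemma}\label{choice}
Let $Y$ be a real Banach space, let $y_k\in Y$ satisfy $\sum\|y_k\|<\infty$, and let $l_k\in Y'$. There are $t_j\in[-1,1]$ such that $y=\sum t_jy_j$ satisfies $|l_k(y)|\ge|l_k(y_k)|/(2k^2)$ for every $k$.
\end{lemma}

\begin{proof}
Take the $t_j$ independent and uniform. Given all $t_j$ with $j\ne k$, the $k$th inequality fails only for $t_k$ in an interval of length at most $1/k^2$. The probability that some inequality fails is thus at most $\sum1/(2k^2)<1$.
\end{proof}

\begin{lemma}\label{trace}
Let $\gamma\subset\Gamma_1$ be open and non-empty. Then $\|\phi_k\|_{L^2(\gamma)}\ge\exp(-C\bar a_k^{2/3})$ for all $k$. Consequently, there is $p\in L^2(\Gamma_1)$, vanishing outside $\gamma$, with $p_k\ne0$ for all $k$ and $\log^+(1/|p_k|)=o(k)$.
\end{lemma}

\begin{proof}
Take a coordinate ball $\gamma'\Subset\gamma$. Enlarge $\Omega$ to a $C^2$ domain $\widetilde\Omega$ by pushing the boundary outward on a compact part of $\gamma'$. By \cite[Lemma 1.1]{FI}, there is a $C^2$ function $\psi$ on the closure of $\widetilde\Omega$ that is positive inside, zero on $\partial\widetilde\Omega$, and has critical points only in a prescribed ball. We place that ball in $\widetilde\Omega\setminus\overline\Omega$.

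We use the Carleman inequality with boundary terms \cite[Chapter 2]{Ch}. Since $\nabla\psi\ne0$ on $\overline\Omega$, there is $\lambda>0$ such that, with $W=\exp(2\tau e^{\lambda\psi})$,
\begin{equation}\label{carleman}
\tau^3\int_\Omega g^2W\le C\int_\Omega|\Delta g|^2W+C\int_\Gamma(\tau^3g^2+\tau|\nabla g|^2)W
\end{equation}
for all $g\in H^2(\Omega)$ and all large $\tau$.

We have $\psi\ge\varepsilon\operatorname{dist}(\cdot,\Gamma)$ in $\Omega$. Hence
\[
\int_{\Omega\cap\{\psi<d\}}\phi_k^2\le Cd\,\|\phi_k^2\|_{W^{1,1}(\Omega)}\le Cd\,\bar a_k^{1/2}\le\tfrac12
\]
for $d=\varepsilon_0\bar a_k^{-1/2}$, with a small fixed $\varepsilon_0$. Let $g=\chi(\psi/d)\phi_k$, where $\chi$ is smooth, zero on $(-\infty,1/2]$ and one on $[1,\infty)$. The support of $g$ meets $\Gamma$ only in $\gamma'$. Near $\overline{\gamma'}$, local regularity for the Neumann problem bounds the $H^2$ norm of $\phi_k$ by $C\bar a_k$. In particular $g\in H^2(\Omega)$. Moreover $\Delta g=-(a_k+\mu)g+g_1$, where $g_1$ is supported in $\{\psi\le d\}$ and
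\[
\|g_1\|^2_{L^2(\Omega)}\le C(d^{-2}\bar a_k+d^{-4})\le C\bar a_k^2 .
\]
Let $W_d=\exp(2\tau e^{\lambda d})$. Then $\int_\Omega g^2W\ge W_d/2$ and $\int_\Omega g_1^2W\le C\bar a_k^2W_d$. It follows that $\int_\Omega|\Delta g|^2W\le C\bar a_k^2\int_\Omega g^2W$. For $\tau=C_0\bar a_k^{2/3}$ with $C_0$ large, this term is absorbed by the left side of \eqref{carleman}. As $\partial_\nu\phi_k=0$ on $\gamma'$, we obtain $1\le e^{C\tau}\|\phi_k\|_{H^1(\gamma')}$. The first assertion now follows from
\[
\|\phi_k\|_{H^1(\gamma')}\le C\|\phi_k\|_{L^2(\gamma')}^{1/3}\|\phi_k\|_{H^{3/2}(\gamma')}^{2/3}\le C\bar a_k^{2/3}\|\phi_k\|_{L^2(\gamma)}^{1/3}.
\]

Finally, apply Lemma \ref{choice} in $L^2(\gamma)$, with $y_k=k^{-2}\phi_k/\|\phi_k\|_{L^2(\gamma)}$ and $l_k(y)=\int_\gamma y\phi_k$. It gives $p$ with $|p_k|\ge\|\phi_k\|_{L^2(\gamma)}/(2k^4)$. Since $\bar a_k^{2/3}=O(k^{4/(3n)})=o(k)$, this $p$ has the stated properties.
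\end{proof}

\begin{thebibliography}{99}
\bibitem{ACU} F. Alabau-Boussouira, P. Cannarsa and C. Urbani, Superexponential stabilizability of evolution equations of parabolic type via bilinear control, arXiv:1910.06802.
\bibitem{Ar} Z. Artstein, Linear systems with delayed controls: a reduction, \emph{IEEE Trans. Automat. Control} 27 (1982), 869--879.
\bibitem{AI} S. A. Avdonin and S. A. Ivanov, \emph{Families of Exponentials}, Cambridge University Press, 1995.
\bibitem{BH} V. Boulard and A. Hayat, F-equivalence for parabolic systems and applications to the stabilization of nonlinear PDE, arXiv:2508.21605.
\bibitem{Ch} M. Choulli, \emph{Applications of Elliptic Carleman Inequalities to Cauchy and Inverse Problems}, Springer, 2016.
\bibitem{DE} A. Dietlein and A. Elgart, Level spacing and Poisson statistics for continuum random Schr\"odinger operators, arXiv:1712.03925.
\bibitem{FR} H. O. Fattorini and D. L. Russell, Exact controllability theorems for linear parabolic equations in one space dimension, \emph{Arch. Rational Mech. Anal.} 43 (1971), 272--292.
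\bibitem{FLL} H. Feng, P.-H. Lang and J. Liu, Boundary stabilization and observation of an unstable heat equation in a general multi-dimensional domain, arXiv:2102.02492; journal version in \emph{Automatica} 138 (2022), 110152.
\bibitem{FWG} H. Feng, X.-H. Wu and B.-Z. Guo, Actuator dynamics compensation in stabilization of abstract linear systems, arXiv:2008.11333.
\bibitem{Fu} W. H. J. Fuchs, On the closure of $\{e^{-t}t^{a_\nu}\}$, \emph{Proc. Cambridge Philos. Soc.} 42 (1946), 91--105.
\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Seoul National University, 1996.
\bibitem{Ho} L. H\"ormander, \emph{An Introduction to Complex Analysis in Several Variables}, 3rd ed., North-Holland, 1990.
\bibitem{In} A. E. Ingham, A note on Fourier transforms, \emph{J. London Math. Soc.} 9 (1934), 29--32.
\bibitem{Ko} P. Koosis, \emph{The Logarithmic Integral I}, Cambridge University Press, 1988.
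\bibitem{LMP} H. Lhachemi, I. Munteanu and C. Prieur, Boundary output feedback stabilisation for 2-D and 3-D parabolic equations, arXiv:2302.12460.
\bibitem{LZHP} K. Liu, H.-C. Zhou, Z.-J. Han and X. Peng, Observer design and boundary output feedback stabilization for semilinear parabolic system over general multidimensional domain, arXiv:2601.11948.
\bibitem{Ma} P. Malliavin, Sur quelques proc\'ed\'es d'extrapolation, \emph{Acta Math.} 93 (1955), 179--255.
\bibitem{MF} Y. Meng and H. Feng, Boundary stabilization and observation of a multi-dimensional unstable heat equation, arXiv:2203.12847.
\bibitem{NRY} V. V. Napalkov, A. A. Rumyantseva and R. S. Yulmukhametov, Completeness of exponential systems in weighted spaces on real axe, \emph{Ufimsk. Mat. Zh.} 2:1 (2010), 97--109.
\bibitem{NS} Yu. Netrusov and Yu. Safarov, Weyl asymptotic formula for the Laplacian on domains with rough boundaries, \emph{Comm. Math. Phys.} 253 (2005), 481--509.
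\bibitem{Ti} E. C. Titchmarsh, \emph{The Theory of Functions}, 2nd ed., Oxford University Press, 1939.
\bibitem{Tr} R. Triggiani, Boundary feedback stabilizability of parabolic equations, \emph{Appl. Math. Optim.} 6 (1980), 201--220.
\bibitem{Uh} K. Uhlenbeck, Generic properties of eigenfunctions, \emph{Amer. J. Math.} 98 (1976), 1059--1078.
\bibitem{X} S. Xiang, Quantitative rapid and finite time stabilization of the heat equation, arXiv:2010.04696.
\bibitem{XXZ} S. Xiang, Y. Xiao and C. Zhang, Quantitative rapid stabilization for parabolic equations via the linear quadratic theory, arXiv:2606.09063.
\end{thebibliography}
\end{document}
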